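\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=25mm,right=25mm,top=30mm,bottom=30mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exa}[thm]{Example}
\newcommand{\mb}{\mathbf}
\newcommand{\tri}{\mathrm{tridiag}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Totally nonnegative banded approximations of the exponential of tridiagonal Toeplitz matrices arising from the heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $\mu>0$, the exponential of $\tri(\mu,-2\mu,\mu)$ is totally nonnegative, so it never increases the number of sign changes of a vector. Tatari and Hamadi approximate it by a $d$-banded Toeplitz-minus-Hankel matrix that converges faster than geometrically and satisfies the maximum principle. We study how much of this accuracy survives when the approximation must also be totally nonnegative. On the bi-infinite grid, for fixed $\mu$ and diagonals of fixed period $P$, the best error has exact order $d^{-1}$ if $P=1$ and $d^{-(2P-2)}$ if $P\ge2$. Without a fixed period, the barrier disappears. For $a,c>0$, $b\le-(a+c)$, $0<\varepsilon<1$ and every matrix size, we construct a totally nonnegative contraction within $\varepsilon$ of $\exp(\tri(a,b,c))$ in the infinity norm. Its bandwidth is $\mathcal O(\Lambda\log^2\Lambda)$, where $\Lambda=2+a+c+\log(1/\varepsilon)$. For fixed coefficients and large matrices, this is optimal up to a factor $\mathcal O(\log^3\Lambda)$.
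\end{abstract}

\section{Introduction}

After central differencing in space, one time step of the heat equation with Dirichlet conditions is multiplication by $\exp(\mb T_n)$, where $\mb T_n=\tri(\mu,-2\mu,\mu)$ and $\mu>0$ is the mesh ratio. This matrix has a Toeplitz-plus-Hankel structure \cite{SM}, and its entries decay rapidly away from the diagonal \cite{Iserles,BS}. Tatari and Hamadi \cite{TH} combine these facts in a $d$-banded approximation $\Psi^{[d]}(\mb T_n)$, whose interior rows consist of the Bessel values $e^{-2\mu}I_k(2\mu)$, $|k|\le d$. For fixed $\mu$ and large $n$, its error is $\exp(-(1+o(1))d\log d)$. They prove that it satisfies the maximum principle for every $\mu$, and they attribute to this the absence of the oscillations seen with the Crank--Nicolson method.

The exact solution is free of oscillations in a stronger sense. The matrix $\exp(\mb T_n)$ is \emph{totally nonnegative} (TN), which means that all its minors are nonnegative. A TN matrix cannot increase the number of sign changes of a vector \cite{Ando}. The maximum principle does not imply this property, and $\Psi^{[d]}(\mb T_n)$ can create sign changes (Example~\ref{ex:peaks}). It is therefore natural to ask how accurate a banded TN approximation can be.

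The classical answers are algebraic in $d$. Products of small explicit Euler steps give the rate $d^{-1}$, and Strang splitting between odd and even grid intervals gives $d^{-2}$. A general splitting method with positive coefficients has order at most two \cite{Sheng,Suzuki}, and order at most four when the usual commutator flow is added \cite{AHK}. These barriers concern formulas valid for arbitrary operators, so they do not settle the question for one particular matrix. Recent monotone wide-stencil schemes \cite{TAB} control the signs of the entries rather than all minors. The factorization theory of banded TN matrices is well developed \cite{ASW,LP,Manas}, but we know of no earlier banded TN approximation of $\exp(\mb T_n)$ that converges faster than algebraically, uniformly in $n$.

We prove two results. The first concerns the bi-infinite grid, with $\mu$ and the period $P$ of the diagonals fixed. The best error of a $d$-banded TN matrix then has exact order
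\[
d^{-1}\quad(P=1),\qquad\qquad d^{-(2P-2)}\quad(P\ge2).
\]
The case $P=1$ is an easy consequence of the Aissen--Schoenberg--Whitney theorem \cite{ASW}. It shows that no choice of weights makes a stencil of the type used in \cite{TH} both TN and rapidly convergent. The case $P=2$ has the Sheng--Suzuki exponent, and each further unit of period gains exactly two orders.

The second result is that, with no fixed period, the error $C\exp(-\eta d/\log^2d)$ is attainable for fixed $\mu$, uniformly in $n$ and including the Dirichlet boundaries. Thus total nonnegativity can be added to the maximum principle at the cost of a factor $\mathcal O(\log^3d)$ in bandwidth. The approximation has to give up the translation invariance of the problem to achieve this. The construction also covers $\tri(a,b,c)$ with $a,c>0$ and $b\le-(a+c)$.

Section~\ref{sec:per} treats periodic approximations. Section~\ref{sec:bi} gives the construction for a bidiagonal system, and Section~\ref{sec:tri} applies it to tridiagonal Toeplitz matrices and the heat equation. Section~\ref{sec:con} records what remains open.

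\subsubsection*{Notations}
The matrix $\tri(a,b,c)$ has $a$ below the diagonal and $c$ above it. A matrix $\mb B$ is $d$-banded if $\mb B_{ij}=0$ for $|i-j|>d$. A bi-infinite matrix is $P$-periodic if $\mb B_{i+P,j+P}=\mb B_{ij}$. The shift is $(\mb Sx)_i=x_{i-1}$. For a lower triangular $\mb L$ and $a>0$, we write $\mb L^{(a)}=(a^{i-j}\mb L_{ij})$. We use freely that nonnegative bidiagonal matrices are TN, and that products, submatrices, direct sums, positive diagonal scalings and limits of TN matrices are TN. The letters $C$ and $\eta$ denote positive constants that may change from line to line.

\section{Periodic totally nonnegative approximations}\label{sec:per}

In this section $\mu>0$ and $P\ge1$ are fixed, and constants may depend on them. Put $\kappa=\max\{1,2P-2\}$, $\varphi=\pi/P$ and
\[
\mb E=\exp\big(\mu(\mb S-2\mb I+\mb S^{-1})\big)=e^{-2\mu}e^{\mu\mb S}(e^{\mu\mb S})^T .
\]
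Let $\mathcal E_P(d)$ be the infimum of $\|\mb E-\mb B\|_\infty$ over all TN, $P$-periodic, $d$-banded matrices $\mb B$. We first study the triangular factor $e^{\mu\mb S}$, using the following factorization theorem.

\begin{lem}[{\cite[Section 5.3]{LP}}, see also \cite{Lam}]\label{lem:LP}
A banded, $P$-periodic, unit lower triangular matrix is TN if and only if it is a finite product of matrices $\mb I+\mb X\mb S$, where each $\mb X$ is diagonal, nonnegative and $P$-periodic.
\end{lem}

The symbol of a $P$-periodic unit lower triangular matrix $\mb L$ with bounded entries is the $P\times P$ matrix $\widehat{\mb L}(z)_{rs}=\sum_k\mb L_{r+kP,s}z^k$. It represents $\mb L$ on the sequences with $x_{i-P}=zx_i$, so it is multiplicative. For the TN matrices of Lemma~\ref{lem:LP}, this gives
\begin{equation}\label{eq:det}
\det\widehat{\mb L}(z)=\prod_i\big(1+(-1)^{P-1}\alpha_i^Pz\big),\qquad \alpha_i\ge0 .
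\end{equation}

For $w\ne0$, the matrix $\widehat{\mb L}(w^P)$ is diagonally similar to $\mb I+\sum_{j\ge1}w^j\mb D_j\Pi^j$. Here $\mb D_j$ holds the $j$-th subdiagonal of $\mb L$, and $\Pi$ is the cyclic shift. Suppose that the first subdiagonal is positive, with geometric mean $\gamma_1$. Then $\mb D_1\Pi$ has the simple eigenvalues $\gamma_1e^{2\ii k\varphi}$. Hence, for small $w$, the eigenvalues of $\widehat{\mb L}(w^P)$ are
\begin{equation}\label{eq:ell}
\exp\ell(e^{2\ii k\varphi}w),\quad 0\le k<P,\qquad\text{where}\quad \ell(w)=\sum_{j\ge1}\gamma_jw^j .
\end{equation}
Each $\gamma_j$ is a real analytic function of the first $j$ subdiagonals. For $\mb L=e^{\mu\mb S}$ we have $\ell(w)=\mu w$.

\subsection{An order barrier}

The next lemma shows that the coefficients $\gamma_2,\dots,\gamma_{\kappa+1}$ of a banded TN matrix cannot all be small. Its first step is analogous to the Harnack property of dimer spectral curves \cite{KOS}. The remaining steps resemble the classical $\cos\pi\rho$ arguments for entire functions.

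\begin{lem}\label{lem:barrier}
Let $\mb L$ be TN, $P$-periodic, $d$-banded and unit lower triangular, with positive first subdiagonal and $\mu/2\le\gamma_1\le2\mu$. Then
\[
\delta:=\max_{2\le j\le\kappa+1}|\gamma_j|\ge\eta\,d^{-\kappa}.
\]
\end{lem}

\begin{proof}
If $P=1$, at most $d$ of the $\alpha_i$ in \eqref{eq:det} are nonzero, and
$\gamma_1^2=(\sum\alpha_i)^2\le d\sum\alpha_i^2=2d|\gamma_2|$.

Now let $P\ge2$ and $J=2P-1$, and assume $\delta\le1$. Order the eigenvalues of $\widehat{\mb L}(z)$ by decreasing modulus, and put $u_l(z)=\log|\lambda_1\cdots\lambda_l|$ for $0\le l\le P$.

\emph{Step 1.} We claim that for $1\le l\le P$ there is a function $f_l$, analytic in $|\arg w|<\varphi$ and real for $w>0$, such that
\begin{equation}\label{eq:fl}
\re f_l(w)=u_l\big((-1)^{l-1}w^P\big),\qquad 0\le rf_l'(r)\le ld\quad(r>0).
\end{equation}
Let $\mb C(\zeta)$ be the matrix of $l\times l$ minors of $\widehat{\mb L}((-1)^{l-1}\zeta)$. Its spectral radius is $|\lambda_1\cdots\lambda_l|$. For an index set $I$ of size $l$, the entry $(\mb C(\zeta)^N)_{II}$ is the determinant of the symbol of the restriction of $\mb L^N$ to $I+P\mathbb Z$. This restriction is TN, banded, unit lower triangular and $l$-periodic. By \eqref{eq:det} with $l$ in place of $P$,
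\[
(\mb C(w^P)^N)_{II}=\prod_i(1+\beta_iw^P),\qquad\beta_i\ge0,
\]
and the degree in $w$ is at most $lNd$. The functions $f_{I,N}(w)=N^{-1}\sum_i\log(1+\beta_iw^P)$ are therefore analytic in the sector, with $|\im f_{I,N}|\le\pi d$ and $0\le rf_{I,N}'(r)\le ld$.

Let $\zeta>0$. For each factor in Lemma~\ref{lem:LP}, the corresponding matrix of minors is entrywise at least the identity. Indeed, the sign $(-1)^{l-1}$ cancels the sign produced by moving the index $P$ to $1$. Since the first subdiagonal of $\mb L$ is positive, every move of one index $s$ to a vacant position $s+1\pmod P$ has positive weight in $\mb C(\zeta)$. These moves connect all index sets, so $\mb C(\zeta)$ is primitive. By the Perron--Frobenius theorem, $f_{I,N}(r)\to u_l((-1)^{l-1}r^P)$ for every $I$ and every $r>0$.

By Vitali's theorem, all the $f_{I,N}$ converge in the sector to one function $f_l$. The spectral radius of any square matrix $\mb C$ equals $\limsup|\operatorname{tr}\mb C^N|^{1/N}$, and hence equals $\limsup\max_I|(\mb C^N)_{II}|^{1/N}$. This proves \eqref{eq:fl}.

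\emph{Step 2.} For small $r>0$, the eigenvalues at $z=(-1)^{l-1}r^P$ are $\exp\ell(re^{\ii k\varphi})$, with $-P<k\le P$ and $k\equiv l-1\pmod2$. Their moduli decrease with $|k|$. Thus, near $0$,
\begin{equation}\label{eq:loc}
f_l(w)=\sum_{k=1-l,\,3-l,\,\dots,\,l-1}\ell(e^{\ii k\varphi}w).
\end{equation}
Put $F=\sum_{l=1}^{P-1}\sin(l\varphi)f_l$, and let $F_j$ be its Taylor coefficients. Since $e^{\ii J\varphi}=e^{-\ii\varphi}$ and $\sum_l\sin^2(l\varphi)=P/2$,
\begin{equation}\label{eq:Fj}
F_j=\frac{P\gamma_j}{2\sin\varphi}\qquad\text{for } j=1 \text{ and } j=J .
\end{equation}
We also have $f_P(w)=\sum\log(1+\alpha_i^Pw^P)$. Comparing coefficients of $w^P$ in \eqref{eq:loc} gives $\sum\alpha_i^P=P|\gamma_P|\le P\delta$. Hence $\sum\alpha_i^J\le P^2\delta$.

\emph{Step 3.} The ordering of the eigenvalues gives $2u_l-u_{l-1}-u_{l+1}\ge0$. Evaluate this at $z=(-1)^lr^P$, multiply by $\frac12\sin(l\varphi)$, and sum over $1\le l<P$. For all but finitely many $r>0$, we obtain
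\[
G(r):=\re F(re^{\ii\varphi})-\cos\varphi\,F(r)-\tfrac12\sin\varphi\,f_P(r)\ge0,
\]
where the first term is a boundary value. For small $r$, the eigenvalues $\lambda_l$ and $\lambda_{l+1}$ at $(-1)^lr^P$ are complex conjugates, so $G(r)=0$.

Write $\widetilde F(s)=\int_0^\infty F(r)r^{-s-1}\dd r$ for $0<s<1$, and define $\widetilde G$ in the same way. Rotation of the contour gives
\[
\int_0^\infty\re F(re^{\ii\theta})\,r^{-s-1}\dd r=\cos(s\theta)\widetilde F(s),\qquad|\theta|<\varphi .
\]
We may let $\theta\to\varphi$ by dominated convergence. Indeed, $F(w)=\mathcal O(w)$ near $0$, we have $\frac lPu_P(z)\le u_l(z)\le\mathcal O(\log(2+|z|))$, and $u_P$ has only logarithmic singularities. Since $\int_0^\infty\log(1+\alpha^Pr^P)r^{-s-1}\dd r=\pi\alpha^s/(s\sin s\varphi)$, it follows that
\begin{equation}\label{eq:mellin}
\widetilde G(s)+\frac{\pi\sin\varphi}{2s\sin s\varphi}\sum_i\alpha_i^s=(\cos s\varphi-\cos\varphi)\widetilde F(s).
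\end{equation}
The integral $\widetilde G$ is analytic for $\re s>0$. The function $\widetilde F$ continues meromorphically to this half-plane, with principal part $F_j/(j-s)$ at each positive integer $j$. Letting $s\to1$ and $s\to J$ and using \eqref{eq:Fj}, we find
\begin{equation}\label{eq:trace}
\widetilde G(1)+\frac\pi2\sum_i\alpha_i=\frac\pi2\gamma_1,\qquad
\widetilde G(J)-\frac{\pi}{2J}\sum_i\alpha_i^J=-\frac\pi2\gamma_J .
\end{equation}

\emph{Step 4.} The function $Q(s)=\widetilde G(s)+\sum\alpha_i^s$ is log-convex on $(0,\infty)$, because $G\ge0$. By \eqref{eq:trace}, $\eta\le Q(1)\le C$ and $Q(J)\le C\delta$. By \eqref{eq:mellin}, $Q(s)$ is comparable with $\widetilde F(s)$ at $s=\frac13$ and at $s=\frac23$.

Moreover, $s\widetilde F(s)=\int_0^\infty F'(r)r^{-s}\dd r$ for $0<s<1$, and $0\le F'(r)\le P^2d/r$. Splitting this integral at any $R>0$ gives
\[
Q(\tfrac13)\le C\big(R^{1/3}Q(\tfrac23)+dR^{-1/3}\big).
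\]
The best choice of $R$ and log-convexity yield $Q(\frac13)^2\le Cd\,Q(\frac23)\le Cd\,Q(\frac13)^{1/2}$. Hence $Q(\frac13)\le Cd^{2/3}$. Finally,
\[
Q(1)^{J-1/3}\le Q(\tfrac13)^{J-1}Q(J)^{2/3},
\]
so $Q(J)\ge\eta d^{-(J-1)}$, as required.
\end{proof}

\subsection{The exact order}

We next show that the first $\kappa$ subdiagonals can be matched exactly. The argument comes from control theory, whose connection with splitting methods is developed in \cite{BLM}. We use two results from \cite{AS}.
\begin{itemize}
\item[(i)] A smooth map from an open subset of a Banach space to a finite-dimensional manifold is locally open at a point if the following holds. For every nonzero covector annihilating the image of the differential, the associated Hessian has negative index at least the corank on the kernel of the differential \cite[Theorem 20.3]{AS}.
\item[(ii)] If a family of vector fields is bracket generating, then the set reachable from a point by their forward flows has interior points arbitrarily near that point (Krener's theorem \cite[Chapter 8]{AS}).
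\end{itemize}

\begin{lem}\label{lem:sharp}
There is a banded, $P$-periodic, unit lower triangular TN matrix $\mb W$ whose first $\kappa$ subdiagonals equal those of $e^{\mb S}$.
\end{lem}

\begin{proof}
For $P=1$, take $\mb I+\mb S$. Let $P\ge2$, and work modulo the subdiagonals of index greater than $\kappa$. Write $\mb S=\mb S_1+\dots+\mb S_P$, where $\mb S_r$ retains the rows congruent to $r$ modulo $P$. Then $e^{t\mb S_r}=\mb I+t\mb S_r$. Let $\Sigma$ be the semigroup generated by these matrices with $t\ge0$. We must show that $e^{\mb S}\in\Sigma$.

Let $\mathfrak g$ be the nilpotent Lie algebra generated by the $\mb S_r$, and let $m_j(\mb Z)$ be the mean of the $j$-th subdiagonal of $\mb Z$. The functional $m_P$ vanishes on the generators and on commutators, so it vanishes on $\mathfrak g$.

For $\mb X\in L^\infty([0,1];\mathbb R^P)$, regarded as a periodic diagonal matrix, let $\Phi(\mb X)=\mb U(1)\in\exp\mathfrak g$, where $\mb U'=\mb X(t)\mb S\mb U$ and $\mb U(0)=\mb I$. The differential of $\Phi$ at $\mb X\equiv\mb I$ is
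\[
\mb V\longmapsto e^{\mb S}\int_0^1e^{-t\mb S}\,\mb V(t)\mb S\,e^{t\mb S}\dd t .
\]
Commutation with $\mb S$ takes the cyclic difference of a subdiagonal and moves it to the next subdiagonal. The moments $\int t^k\mb V\dd t$ are arbitrary, so the image of the differential is $e^{\mb S}\{\mb Z:m_2(\mb Z)=\dots=m_\kappa(\mb Z)=0\}$.

By first-order eigenvalue perturbation, the derivative of $\gamma_j$ at $e^{\mb S}$ in the direction $e^{\mb S}\mb Z$ is $m_j(\mb Z)$. Every covector in (i) is therefore the differential of a function $q=\sum_{j=2}^\kappa q_j\gamma_j$, with $q_P=0$ and some $q_j\ne0$. Its Hessian is the second derivative of $q\circ\Phi$.

Fix $1\le l<P$, put $\theta=l\varphi$, and consider finite sums $\mb V(t)_r=\sum_{k\ge1}2v_k\cos(2\theta r-2\pi kt)$. On the functions $e^{wt}w^{-r}e^{\pm\ii(2\theta r-2\pi kt)}$, the operator $\partial_t-\mb S$ is multiplication by $w-we^{\mp2\ii\theta}\mp2\pi\ii k$. Second-order perturbation of the simple Floquet exponent $w$, for $w$ on a small circle about $0$, gives for $\Phi(\mb I+\mb V)$
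\[
\ell(w)=w+\sum_kv_k^2\sum_\pm\frac{w^2e^{\mp2\ii\theta}}{w-we^{\mp2\ii\theta}\mp2\pi\ii k}+\mathcal O(|v|^3).
\]
Expanding in powers of $w$, we get
\[
\gamma_j=\sum_kv_k^2\,\frac{\sin(j\theta)\sin^{j-2}\theta}{(\pi k)^{j-1}}+\mathcal O(|v|^3),\qquad j\ge2 .
\]
Let $j$ be the least index with $q_j\ne0$. Since $2\le j\le2P-2$ and $j\ne P$, the vector $(\sin jl\varphi)_{l=1}^{P-1}$ is nonzero and orthogonal to the positive vector $(\sin l\varphi)_{l=1}^{P-1}$. We can therefore choose $l$ with $q_j\sin(j\theta)<0$. The Hessian is then negative definite on the span of all modes with sufficiently large $k$. Its negative index remains infinite on the kernel, which has finite codimension.

By (i), a neighbourhood of $e^{\mb S}$ in $\exp\mathfrak g$ consists of matrices $\Phi(\mb X)$ with $\mb X>0$. By the Lie--Trotter formula, $\Sigma$ is dense in this neighbourhood. By (ii), $\Sigma^{-1}e^{\mb S}$ has interior points in it. Hence $\Sigma^{-1}e^{\mb S}$ meets $\Sigma$, and $e^{\mb S}\in\Sigma$.
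\end{proof}

\begin{thm}\label{thm:per}
For every $\mu>0$ and $P\ge1$, there are $\eta,C>0$ such that
\[
\eta\,d^{-\kappa}\le\mathcal E_P(d)\le C\,d^{-\kappa}\quad\text{for all } d\ge1,\qquad\kappa=\max\{1,2P-2\}.
\]
\end{thm}

\begin{proof}
The matrix of Lemma~\ref{lem:sharp} satisfies $\mb W^{(\tau)}=e^{\tau\mb S}+\mathcal O(\tau^{\kappa+1})$ in the $1$- and $\infty$-norms. Put $\mb L=(\mb W^{(\mu/N)})^N$. Then $e^{-2\mu}\mb L\mb L^T$ is TN and $P$-periodic, with bandwidth $\mathcal O(N)$ and error $\mathcal O(N^{-\kappa})$. This proves the upper bound.

For the lower bound, let $\mb B$ be admissible. We may assume that $\varepsilon=\|\mb B-\mb E\|_\infty$ is smaller than a suitable constant. By periodicity, $\|\mb B-\mb E\|_2\le\sqrt P\varepsilon$. Since the spectrum of $\mb E$ is $[e^{-4\mu},1]$, we have $x^T\mb Bx\ge\frac12e^{-4\mu}\|x\|_2^2$.

For each $k$, there is thus a unique $y^{(k)}\in\ell^2$, supported in $(-\infty,k]$, with $(\mb By^{(k)})_i=\delta_{ik}$ for $i\le k$. Let $\mb L$ have the columns $\mb By^{(k)}$. It is unit lower triangular, $P$-periodic and $d$-banded.

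Replacing $(-\infty,k]$ by $[-N,k]$ produces the unit lower triangular LU factor of the section of $\mb B$ on $[-N,N]$. The LU factors of a nonsingular TN matrix are TN \cite[Section 3]{Ando}. By coercivity, the finite solutions converge to $y^{(k)}$ as $N\to\infty$. Hence $\mb L$ is TN.

The same procedure applied to $\mb E$ gives $e^{\mu\mb S}$. By coercivity again, the entries of $\mb L-e^{\mu\mb S}$ are $\mathcal O(\varepsilon)$. So the first subdiagonal of $\mb L$ is positive, $\gamma_1=\mu+\mathcal O(\varepsilon)$, and $\gamma_j=\mathcal O(\varepsilon)$ for $2\le j\le\kappa+1$. Lemma~\ref{lem:barrier} gives $\varepsilon\ge\eta d^{-\kappa}$.
\end{proof}

The lower bound passes to finite matrices built from a stencil that does not depend on $n$, whatever boundary correction is used.

\begin{cor}\label{cor:finite}
For all large $n$, let $\mb B_n$ be an $n\times n$ TN matrix that agrees with a fixed $P$-periodic, $d$-banded matrix outside two diagonal corner blocks of fixed size. Then $\liminf_{n\to\infty}\|\exp(\mb T_n)-\mb B_n\|_\infty\ge\eta d^{-\kappa}$.
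\end{cor}

\begin{proof}
Every minor of the periodic matrix occurs in some $\mb B_n$, so that matrix is TN. The $P$ middle rows of $\exp(\mb T_n)$ converge, after centring, to rows of $\mb E$. Now apply Theorem~\ref{thm:per}.
\end{proof}

The matrices $\Psi^{[d]}(\mb T_n)$ have this form with $P=1$. Their rapid convergence thus prevents them from being TN when $d$, and then $n$, are large. The failure can also be seen directly.

\begin{exa}\label{ex:peaks}
Let $\mu\ge d\ge2$ and $g_k=e^{-2\mu}I_k(2\mu)$. The Bessel recurrence gives $g_{d-1}=g_{d+1}+(d/\mu)g_d<2g_d$. Apply $\Psi^{[d]}(\mb T_n)$ to two unit spikes at positions $j$ and $j+2d$, far from the boundary. The result has strict local maxima at $j$, $j+d$ and $j+2d$. Taking first differences, we obtain a vector with three sign changes whose image has five.
\end{exa}

\section{Banded approximation of a bidiagonal system}\label{sec:bi}

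From now on, constants are absolute unless stated otherwise. The matrix $e^{\mb S}$ is the solution operator at time $1$ of the system $x_{k+1}'=x_k$. We cut the grid into blocks of $m+1$ sites and replace the flow between adjacent blocks by a quadrature rule in time. This preserves total nonnegativity.

We then modify every third block so that any mass crossing it is delayed by a definite amount. Only one unit of time is available, so mass can cross only a few blocks, and the matrix is banded. The delay comes from a real-rooted polynomial with a zero of high order at the origin.

\subsection{A real-rooted polynomial}

The first lemma is a variant of Kane's topological construction of equal-weight quadrature rules \cite[Section 6]{Kane}. The additional feature is that many nodes lie at an endpoint.

\begin{lem}\label{lem:quad}
Let $\rho\ge1/8$ be a probability density on $[0,\pi]$, let $N\ge80$, and put $k=\lfloor N/80\rfloor$. There are $\theta_1,\dots,\theta_N\in[0,\pi]$ such that
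\[
\frac1N\sum_{j=1}^N\cos(l\theta_j)=\int_0^\pi\cos(l\theta)\rho(\theta)\dd\theta,\qquad0\le l\le k,
\]
and at least $\frac N2\int_0^{1/N^2}\rho\dd\theta-1$ of them are zero.
\end{lem}

\begin{proof}
Put
\[
V(x,\theta)=\frac2\pi\sum_{l=1}^{2k}\min\{1,2-l/k\}\cos(lx)\cos(l\theta)=\frac{\mathcal V(x-\theta)+\mathcal V(x+\theta)-2}{2\pi}.
\]
Here $\mathcal V$ is the de la Vall\'ee Poussin kernel, which satisfies $\int_{-\pi}^\pi|\mathcal V|\le6\pi$. Bernstein's inequality in $L^1$ gives $\int_0^\pi|\partial_\theta V|\dd\theta\le6k$, and a termwise estimate gives $|\partial_\theta V|\le2k^2$.

Let $\mathcal K$ be the compact convex set of cosine polynomials $g$ of degree at most $2k$, with mean zero and $|g|\le1/16$. For $g\in\mathcal K$, the function $\rho+g\ge\rho/2$ is a probability density. Let $\xi_j$ be its $(j-\frac12)/N$ quantile, and put $\theta_j=\max\{\xi_j-N^{-2},0\}$. These points depend continuously on $g$. Define
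\[
g^*(x)=\int_0^\pi V(x,\theta)(\rho+g)(\theta)\dd\theta-\frac1N\sum_jV(x,\theta_j).
\]
The empirical distribution function of the $\xi_j$ is within $1/(2N)$ of the distribution function of $\rho+g$. Therefore $|g^*|\le3k/N+2k^2/N^2\le1/16$, and $g^*\in\mathcal K$.

By Brouwer's theorem, $g^*=g$ for some $g$. Integrating this identity against $\cos(lx)$, $1\le l\le k$, gives the quadrature formula. The count of zero nodes follows from $\rho+g\ge\rho/2$.
\end{proof}

Put $q=e^{1/m}$ and $\sigma_s=e_s(q,q^2,\dots,q^m)/\binom ms$, where $e_s$ is the elementary symmetric polynomial of degree $s$.

\begin{lem}\label{lem:poly}
For every sufficiently large $m$, there is a polynomial
\[
R(z)=\sum_lh_lz^l=\prod_{j=1}^{m+1}(1-p_j+p_jz),\qquad 0\le p_j\le1,
\]
that is divisible by $z^K$ with $K\ge\eta m/\log m$ and satisfies $|\sigma_sR(q^{-s})-1|\le e^{-\eta m}$ for $s=0,\dots,m$.
\end{lem}

\begin{proof}
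Let $\psi(z)=(z-1)/\log z$, with $\psi(1)=1$, and let $R_*(z)=\prod_{r=0}^m\psi(q^rz)/\psi(q^r)$. By cancellation and the $q$-binomial theorem,
\[
R_*(q^{-s})=\prod_{i=1}^s\frac{1-q^{-i}}{i}\cdot\frac{m-i+1}{q^{m-i+1}-1}=\frac1{\sigma_s}.
\]
The function $\psi'/\psi=1/(z-1)-1/(z\log z)$ is analytic off $(-\infty,0]$. It is $o(1/|z|)$ at $0$ and tends to zero at infinity. Its imaginary part at $-x+\ii0$ is $-\pi/(x(\pi^2+\log^2x))$. Cauchy's formula, followed by integration from $z=1$, gives
\[
\log\psi(z)=\int_{-\infty}^\infty\log\Big(\frac{z+e^y}{1+e^y}\Big)\frac{\mathrm dy}{\pi^2+y^2},\qquad z>0 .
\]
Apply this to each factor of $R_*$, shift $y$ by $r/m$, and substitute $e^y=\tan^2(\theta/2)$. With $N=m+1$, we obtain
\[
\log R_*(z)=N\int_0^\pi\log\big(1-(1-z)\cos^2\tfrac\theta2\big)\rho(\theta)\dd\theta,\qquad
\rho(\theta)=\frac1N\sum_{r=0}^m\frac{2\cosh(y/2)}{\pi^2+(y+r/m)^2}.
\]
The function $\rho$ is a probability density, and $\rho\ge(2+y^2/4)/(12+2y^2)\ge1/8$. The interval $0<\theta\le N^{-2}$ contains the range $y\le-5\log N$, so its mass is at least $\eta/\log N$.

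Take the nodes of Lemma~\ref{lem:quad} and set $p_j=\cos^2(\theta_j/2)$. Each zero node contributes a factor $z$ to $R$. The expansions of $\log R$ and $\log R_*$ in powers of $1-z$ agree through degree $k=\lfloor N/80\rfloor$. For $e^{-1}\le z\le1$, this gives
\[
|\log R(z)-\log R_*(z)|\le N\sum_{l>k}(1-e^{-1})^l\le e^{-\eta m}.
\]
All the points $q^{-s}$ lie in this interval.
\end{proof}

\subsection{A single block}

Consider $x_p'=x_{p-1}$ on the sites $p=0,\dots,m$, with initial values $u_p$. Let $x_0$ be constant except for jumps $\nu_j$, called \emph{masses}, at times $0<\tau_1<\dots<\tau_N<1$. The last component is the spline
\begin{equation}\label{eq:spline}
f(t)=\sum_{p=0}^mu_p\frac{t^{m-p}}{(m-p)!}+\sum_{j=1}^N\nu_j\frac{(t-\tau_j)_+^m}{m!},
\end{equation}
and the final values are $v_p=f^{(m-p)}(1)$. We expand $f$ in normalized B-splines of degree $m$, with simple knots $\tau_j$ and knots of multiplicity $m+1$ at $0$ and $1$. The standard facts about B-splines used below can be found in \cite{deBoor}.

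\begin{lem}\label{lem:block}
Let $\mb c$ be the list of B-spline coefficients of $f$ in order of decreasing time. Then the matrix of the map
$(\nu_N,\dots,\nu_1,u_0,\dots,u_m)\mapsto(v_0,\dots,v_m,\mb c)$
is TN.
\end{lem}

\begin{proof}
Let $\mb c^{p}$ be the corresponding list for the spline $x_p$ of degree $p$, and let $\mb c^{-1}=(\nu_N,\dots,\nu_1)$. By the differentiation formula for B-splines, the coefficients of $x_p$ are cumulative sums. They start from $u_p$, add positive multiples of the entries of $\mb c^{p-1}$ in order of increasing time, and end with $v_p$.

Thus $(\mb c^{p-1},u_p)$ is transformed into $(v_p,\mb c^p)$ by scaling entries, successively adding entries to their left neighbours, and repeating the leftmost entry. Each operation is TN. Applying them for $p=0,\dots,m$, each time to a contiguous part of the list, gives the stated map.
\end{proof}

B-spline collocation matrices are TN. Hence the lemma remains true if $\mb c$ is replaced by samples of $f$, listed in order of decreasing time.

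We now define delayed samples for the nodes
\[
t_j=\frac{q^j}{1+q^j},\qquad |j|\le m^2 .
\]
These nodes are geometric in $t/(1-t)$. That geometric knots lead to Toeplitz matrices is a classical observation, see for example \cite{FK}.

Suppose the masses sit at these nodes. Regard $f$ as a spline with the knots $t_j$, $|j|\le m^2+m+1$, where the extra masses are zero. Let $c_j$ be the coefficient of the B-spline with knots $t_j,\dots,t_{j+m+1}$. With $h_l$ from Lemma~\ref{lem:poly}, define
\begin{equation}\label{eq:delay}
\tilde f_i=(1-t_i)^m\sum_lh_l\frac{c_{i-l}}{\pi_{i-l}},\qquad\pi_j=\prod_{r=1}^m(1-t_{j+r}),\qquad|i|\le m^2 .
\end{equation}

\begin{lem}\label{lem:delay}
For sufficiently large $m$, the map $\mb c\mapsto(\tilde f_i)$ is TN when both lists are ordered in the same direction. Moreover:
\begin{itemize}
\item[(a)] If $f(t)=t^\alpha$ with $0\le\alpha\le m$, then $|\tilde f_i-t_i^\alpha|\le e^{-\eta m}t_i^\alpha$.
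\item[(b)] If $f(t)=(t-t_k)_+^m$, then $0\le\tilde f_i\le2$, and $\tilde f_i=0$ for $i<k+K$.
\end{itemize}
\end{lem}

\begin{proof}
Up to positive diagonal scalings, the matrix of the map is a submatrix of $R(\mb S)$, which is a product of nonnegative bidiagonal matrices.

By Marsden's identity, the coefficient $c_j$ of a polynomial is its polar form at $(t_{j+1},\dots,t_{j+m})$. For $f(t)=t^s(1-t)^{m-s}$, this is $c_j=\pi_jq^{js}\sigma_s$. Therefore
\[
\tilde f_i=(1-t_i)^mq^{is}\sigma_sR(q^{-s})=f(t_i)\,\sigma_sR(q^{-s}).
\]
Since $t^\alpha$ is a nonnegative combination of these polynomials, (a) follows from Lemma~\ref{lem:poly}.

In case (b), $c_j=\prod_{r=1}^m(t_{j+r}-t_k)_+$. These coefficients lie in $[0,1]$, so comparison with $f=1$ gives $0\le\tilde f_i\le2$. They vanish for $j<k$, and $h_l=0$ for $l<K$. This proves the last assertion.
\end{proof}

\subsection{Assembly and error analysis}

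To accommodate Dirichlet conditions later, we allow variable rates near the two ends of the grid.

\begin{thm}\label{thm:bi}
There are absolute constants $C,\eta>0$ with the following property. Let $m\ge C$ and $n>5(m+1)$. Let $y_1,\dots,y_{n-1}:[0,1]\to[0,4]$ be continuous, with $y_k\equiv1$ for $m<k<n-m$. Let $\mb M$ be the solution operator at time $1$ of
\begin{equation}\label{eq:sys}
x_1'=0,\qquad x_{k+1}'=y_k(t)x_k\quad(1\le k<n).
\end{equation}
Then there is a lower triangular TN matrix $\mb W$, of bandwidth at most $Cm\log^2m$, such that
\[
\|\mb M^{(a)}-\mb W^{(a)}\|_p\le e^{-\eta m}\qquad\text{for } p\in\{1,\infty\} \text{ and } 0<a\le\eta m .
\]
\end{thm}

\begin{proof}
\emph{Quadrature rules.} We use two rules on $[0,1]$. The first is the Gauss--Legendre rule with $m$ nodes. Its nodes are at distance at least $(2m+1)^{-2}$ from the endpoints \cite[Theorem 6.21.2]{Szego}.

The second has the nodes $t_j$ and weights $t_j(1-t_j)/m$, for $|j|\le m^2$. It is the truncated trapezoidal rule with step $1/m$ in the variable $\xi=\log(t/(1-t))$. In the strip $|\im\xi|\le\pi/2$, we have $|t|\le1$, $|1-t|\le1$ and $|t(1-t)|\le e^{-|\re\xi|}$. For all integers $\alpha,\beta\ge0$, the untruncated rule therefore integrates $t^\alpha(1-t)^\beta$ with error at most $4/(e^{\pi^2m}-1)$ \cite[Theorem 5.1]{TW}. Truncation adds at most $2e^{-m}$. Both rules have positive weights with sum at most $2$.

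\emph{Definition of $\mb W$.} Divide the sites into a first block of length $2(m+1)$, inner blocks of length $m+1$, and a last block of length between $2(m+1)$ and $3(m+1)$. Assign rules to the interfaces in the repeating order Gauss, trapezoidal, trapezoidal.

Given the initial values, process the blocks from left to right. In each block, solve \eqref{eq:sys} exactly, with the inflow replaced by masses added to the first site at the nodes of the left interface. Record the values at time $1$. At each node of the right interface, pass on the mass
\[
\text{(quadrature weight)}\times\text{(value of the last component at that node)}.
\]
There is one exception. In a block between two trapezoidal interfaces, use the delayed samples \eqref{eq:delay} in place of these values. Let $\mb W$ map the initial values to the recorded values. It is lower triangular.

\emph{Total nonnegativity.} Keep a list consisting of the recorded values, then the current masses in order of decreasing time, then the unused initial values. Each block acts on a contiguous part of this list. For inner blocks the action is TN by Lemmas~\ref{lem:block} and~\ref{lem:delay}.

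For the end blocks, proceed from one node to the next. The evolution between nodes is a limit of products of nonnegative bidiagonal matrices. At a node, the first block repeats its last component and scales the copy. The last block merges the earliest remaining mass with its first component, which is adjacent to it in the list. All these operations are TN, so $\mb W$ is TN.

\emph{Bandwidth.} An entry of $\mb W$ is a sum over chains of nodes, with one node at each interface between its column and its row. Along a chain with nonzero contribution, $\xi$ is increasing by \eqref{eq:spline} and Lemma~\ref{lem:delay}(b). Between consecutive Gauss interfaces it increases by at least $K/m\ge\eta/\log m$. At every Gauss interface, $|\xi|\le2\log(2m+1)$. A chain therefore meets $\mathcal O(\log^2m)$ interfaces, and the bandwidth is $\mathcal O(m\log^2m)$.

\emph{Error.} If $i$ and $j$ lie in the same block, then $\mb W_{ij}=\mb M_{ij}$. Otherwise, suppose that $s\ge1$ interfaces separate $j<i$. Let $\alpha$ be the distance from $j$ to the last site of its block, and $\beta$ the distance from $i$ to the first site of its block. Then $i-j=\alpha+\beta+1+(s-1)(m+1)$.

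If $i-j\le m$, then $s=1$ and only unit rates are involved. In this case
\[
\mb M_{ij}=\int_0^1\frac{t^\alpha(1-t)^\beta}{\alpha!\,\beta!}\dd t,
\]
and $\mb W_{ij}$ is the corresponding quadrature sum, possibly with delayed samples. By Lemma~\ref{lem:delay}(a), $|\mb W_{ij}-\mb M_{ij}|\le Ce^{-\eta m}/(\alpha!\beta!)$. These entries contribute at most $Cae^{2a}e^{-\eta m}$ to either norm.

If $i-j>m$, we bound the two entries separately. A unit initial value at $j$ sends total mass at most $4\cdot4^\alpha/\alpha!$ through the first interface. Each inner block multiplies the total mass by at most $4/m!$. A unit mass at the last interface contributes at most $4^\beta/\beta!$ at $i$. Since also $\mb M_{ij}\le4^{i-j}/(i-j)!$, both entries lie between $0$ and
\[
\frac{4^{s}\,4^{i-j}}{\alpha!\,\beta!\,(m!)^{s-1}} .
\]
Using $a^{i-j}\le2^{-m}(2a)^{i-j}$ and summing over $\alpha,\beta,s$, their contribution to either norm is at most
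\[
2^{-m}\,32a\,e^{16a}\sum_{s\ge0}\Big(\frac{4(8a)^{m+1}}{m!}\Big)^s .
\]
Both contributions are exponentially small in $m$ when $a/m$ is below a suitable absolute constant.
\end{proof}

\section{Tridiagonal Toeplitz matrices and the heat equation}\label{sec:tri}

On a finite grid, the triangular factors of the exponential are not Toeplitz. They are described by the classical connection between LU factorization and the Toda flow \cite{Watkins}. As in \cite{TH}, a diagonal similarity reduces the non-symmetric case to the symmetric one.

\begin{lem}\label{lem:toda}
Let $\mb A_n=\tri(a,b,c)$ with $a,c>0$ and $b\le-(a+c)$. Then
\[
\exp(\mb A_n)=\mb M^{(a)}\,\mb D\,(\mb M^{(c)})^T .
\]
Here $\mb D$ is diagonal with entries in $(0,1]$, and $\mb M$ is the solution operator of a system \eqref{eq:sys} with continuous rates in $(0,4]$. For every integer $r\ge1$, the rates satisfy
\[
|y_k(t)-1|\le3\,\frac{(8\sqrt{ac})^r}{r!},\qquad r\le k\le n-r .
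\]
\end{lem}

\begin{proof}
Let $\mb H=\tri(1,0,1)$. Write the positive definite matrix $e^{t\mb H}$ as $\mb L\mb R$, where $\mb L$ is unit lower triangular and $\mb R=\mb D_0\mb L^T$. The diagonal matrix $\mb D_0$ has entries in $(0,e^{2t}]$ for $t\ge0$. Then
\[
\mb J:=\mb L^{-1}\mb H\mb L=\mb R\mb H\mb R^{-1}=\mb L^{-1}\mb L'+\mb R'\mb R^{-1}.
\]
The first two expressions show that $\mb J$ is tridiagonal, with superdiagonal $1$ and a positive subdiagonal $Y_k$. Let $Z_k$ be its diagonal entries and $\mb J_-$ its strictly lower part. The third expression gives $\mb L'=\mb L\mb J_-$. Hence $\mb J'=\mb J\mb J_--\mb J_-\mb J$, that is,
\[
Z_k'=Y_k-Y_{k-1},\qquad Y_k'=Y_k(Z_{k+1}-Z_k).
\]
Here $Y_0=Y_n=0$, and the initial values are $Z_k=0$ and $Y_k=1$ for $0<k<n$.

The matrix $\mb J$ is diagonally similar to a symmetric matrix with off-diagonal entries $\sqrt{Y_k}$ and spectrum in $[-2,2]$. So $Y_k\le4$ and $|Z_k|\le2$. Let $\epsilon_r(t)$ be the largest of the numbers $|Y_k-1|$ with $r\le k\le n-r$ and $|Z_k|$ with $r\le k\le n+1-r$, wherever these are defined. Then $\epsilon_0\le3$ and $\epsilon_r(t)\le8\int_0^t\epsilon_{r-1}$. Therefore $\epsilon_r(t)\le3(8t)^r/r!$.

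Put $z=\sqrt{ac}$ and $y_k(t)=Y_k(z(1-t))$. Reversing time in $\mb L'=\mb L\mb J_-$ shows that $\mb L(z)=\mb M^{(z)}$. Finally, $\exp(\mb A_n)=e^b\Delta e^{z\mb H}\Delta^{-1}$ with $\Delta=\mathrm{diag}((a/c)^{k/2})$. This gives the factorization with $\mb D=e^b\mb D_0(z)$, whose entries are at most $e^{b+2z}\le1$.
\end{proof}

\begin{thm}\label{thm:main}
Let $a,c>0$, $b\le-(a+c)$ and $0<\varepsilon<1$, and put $\Lambda=2+a+c+\log(1/\varepsilon)$. For every $n$, there is an $n\times n$ totally nonnegative, $d$-banded matrix $\mb B_n$ with
\[
\|\mb B_n\|_\infty\le1,\qquad\|\exp(\tri(a,b,c))-\mb B_n\|_\infty\le\varepsilon,\qquad d\le C\Lambda\log^2\Lambda ,
\]
where $C$ is an absolute constant. If $a=c$, then $\mb B_n$ can be taken symmetric.
\end{thm}

\begin{proof}
Let $m=\lceil C_1\Lambda\rceil$, with $C_1$ a large absolute constant. If $n\le5(m+1)$, take the exponential itself. It is a contraction, and it is TN by Lemma~\ref{lem:toda}.

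Otherwise, replace the rates $y_k$, $m<k<n-m$, in Lemma~\ref{lem:toda} by $1$. By Duhamel's formula, this changes $\mb M^{(a)}$ by at most $3ae^{4a}(8\sqrt{ac})^m/m!$ in the $1$- and $\infty$-norms. The analogous bound holds for $\mb M^{(c)}$. Let $\mb W$ be the matrix of Theorem~\ref{thm:bi} for the modified rates, and put
\[
\mb B=\mb W^{(a)}\,\mb D\,(\mb W^{(c)})^T .
\]
This matrix is TN, has bandwidth $\mathcal O(m\log^2m)$, and is symmetric if $a=c$. Since $\|\mb M^{(a)}\|_\infty\le e^{4a}$ and $\|\mb M^{(c)}\|_1\le e^{4c}$,
\[
\|\exp(\mb A_n)-\mb B\|_\infty\le Ce^{4(a+c)}e^{-\eta m}\le\varepsilon/2
\]
for large $C_1$. As $\|\exp(\mb A_n)\|_\infty\le1$, the matrix $\mb B_n=\mb B/(1+\varepsilon/2)$ has all the stated properties.
\end{proof}

For the heat equation, take $a=c=\mu$ and $b=-2\mu$. For every mesh ratio, the explicit method $\mb U^{(k)}=\mb B_n\mb U^{(k-1)}$ preserves nonnegativity and the maximum principle, and it never increases the number of sign changes. After $k$ steps it is within $k\varepsilon\|\mb U^{(0)}\|_\infty$ of the semi-discrete solution. The bandwidth cannot be reduced much further at the same one-step accuracy.

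\begin{cor}\label{cor:rate}
Fix $a,c>0$ and $b\le-(a+c)$. Let $\mathcal E(d)$ be the supremum over $n$ of the distance, in the infinity norm, from $\exp(\mb A_n)$ to the $d$-banded TN contractions. There are constants depending only on $a,b,c$ such that
\[
\exp(-Cd\log d)\le\mathcal E(d)\le C\exp\big(-\eta\,d/\log^2d\big),\qquad d\ge2 .
\]
\end{cor}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:main}. For $n\ge d+2$, the entry $(d+2,1)$ of $\exp(\mb A_n)$ lies outside the band and is at least $e^ba^{d+1}/(d+1)!$. This gives the lower bound.
\end{proof}

\section{Conclusion}\label{sec:con}

For a fixed mesh ratio, a totally nonnegative stencil with one-step error $\varepsilon$ needs bandwidth of order $1/\varepsilon$ if it is translation invariant, and of order $\varepsilon^{-1/(2P-2)}$ if it has a fixed period $P\ge2$. Both orders are attained on the bi-infinite grid. With no fixed period, bandwidth $(\log(1/\varepsilon))^{1+o(1)}$ is necessary for large matrices and sufficient for all sizes.

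A factor $(\log\log(1/\varepsilon))^3$ remains between these last two bounds, and we do not claim that the dependence on $\mu$ is optimal. The constructions use a fixed point theorem and an open mapping theorem, and their constants have not been optimized. Turning them into practical schemes is a separate problem.

\end{document}
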